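# How Small Can Sampling Bias Be? Optimal Convex Losses for Integral Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based solvers for integral equations usually estimate their loss from samples of the kernel. The standard estimate is convex in the unknown function, but its minimizer is biased. Double sampling removes the bias and loses convexity. We determine how small the bias of a convex loss built from $M$ kernel values can be, allowing arbitrary adaptive sampling and arbitrary convex functionals. For equations with condition number at most $\kappa$, on every finite-dimensional polynomial space that properly contains the constants, the optimal worst-case bias is
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^{M/2+o(M)}.$$
For contractive kernels bounded by $\alpha$, requiring bounded gradient noise and a strongly convex expected loss changes the optimum to $\exp(-\Theta(M/\alpha^2))$. The bias of the standard loss can be as large as $\alpha^2/(M+\alpha^2)$. Thus the bias can be made exponentially small, but for any $\alpha>1$ no fixed number of samples removes it from a convex loss.

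## 1 Introduction

A physics-informed solver for $u=f+Ku$ minimizes a squared residual that contains an integral. Replacing the integral by an average of $M$ samples adds a variance term to the expected loss and moves its minimizer (Saleh et al., 2024). The LoRPS method (Anonymous) avoids this by using separable polynomials, for which the loss can be integrated exactly.

The LoRPS paper motivates exact integration with kernels whose amplitude is controlled by a parameter $\alpha$. As $\alpha$ grows, its sampled baselines fail in two ways. Uniform and Sobol sampling give sums of squares and reach an incorrect function. Double sampling has the correct expectation but is unstable, with one reported mean error above $10^{13}$.

These are three losses out of many. One could choose the samples adaptively, reweight them by the observed values, precondition the residual, or replace the square by another convex function. This suggests the following question.

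> *Among all losses that read $M$ values of the kernel and are convex for every draw, what is the smallest possible bias?*

The usual arguments from estimation theory do not answer it. The expectation of a two-sample loss already determines the solution, so there is no shortage of information. Moreover, the minimizer of an expected loss is a nonlinear function of expectations, so bounds on the bias of estimators do not apply to it.

We make three contributions. (1) We find the exact exponential rate of the optimal bias. (2) We find its dependence on $\alpha$ under the assumptions commonly used for stochastic gradient descent. (3) We show that the bias becomes unavoidable when the kernel amplitude passes $1$, and that it can always be avoided for Volterra equations.

## 2 Related Work

**Sampled Residual Losses.** Double sampling goes back to Baird (1995). Saleh et al. (2024) derive the bias of the standard integral loss and observe that double sampling can diverge. Their delayed-target method does not minimize a fixed objective, so it lies outside our question. Tepakbong et al. (2026) supervise a network with Monte Carlo estimates of the solution, as our upper bounds also do. These works and the LoRPS paper analyze particular methods. We know of no earlier lower bound on the bias that covers all convex sampled losses.

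**Unbiased Estimation.** Rainforth et al. (2018) prove that nested Monte Carlo estimates are biased under general conditions. Jacob & Thiery (2015) give obstructions to nonnegative unbiased estimation. These results concern the value of an estimate, whereas we constrain only the minimizer of its expectation.

**Property Elicitation** asks which statistics minimize an expected loss. Casalaina-Martin et al. (2017) introduce losses with several independent observations. They exploit the polynomial dependence of the expected loss on the distribution, and we borrow this idea. Finocchiaro & Frongillo (2018) show that, on finite outcome spaces, essentially every continuous elicitable scalar statistic has a convex loss. Both papers concern exact elicitation, while our bounds are quantitative and vector-valued.

**Polynomial Methods for Linear Equations.** Estimating operator powers along random paths is the Ulam–von Neumann method (Forsythe & Leibler, 1950). Chebyshev iteration and its optimality among methods that use matrix–vector products are classical (Nemirovsky, 1992). Our upper bounds combine these tools. The main new results are the matching lower bounds.

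## 3 Problem Formulation

Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ denote the norm of $L^2(\Omega)$ or the operator norm. We consider
$$u(x)=f(x)+\int_\Omega K(x,y)u(y)\,dy \tag{1}$$
with $K$ bounded and measurable. A variable integration domain $\mathcal D(x)$ is absorbed into $K$. We take $f=1$, as in the motivating example of the LoRPS paper, and write $u_K$ for the solution.

The model is a finite-dimensional space $V$ of polynomials with $1\in V$ and $m=\dim V\ge2$. One example is the LoRPS model of degree $k$ and rank $s\ge(k+1)^{d-1}$. Another is the space of polynomials of degree at most $k$ in $x_1$, which lies in the LoRPS model of every rank. Put
$$\alpha_V=\min\Big\{\|r\|_\infty^2:\ r\in V,\ \int_\Omega r=0,\ \|r\|=1\Big\}\ \ge1 .$$
If $x_1\in V$, then $\alpha_V\le3$. In both examples $\alpha_V\to1$ as $k\to\infty$, as one sees from the Bernstein polynomials of $\operatorname{sign}(x_1-\frac12)$.

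We use one of two operator conditions, with $0<a<1<b$ and $0<\rho<1$:
$$\text{(W)}\quad a\|v\|\le\|(I-K)v\|\le b\|v\|\ \text{ for all }v\in L^2,\qquad\qquad \text{(C)}\quad\|K\|\le\rho .$$
A kernel is *admissible* if it satisfies the chosen condition, $|K|\le\alpha$, and $u_K\in V$. The last requirement rules out approximation error. We allow $\alpha=\infty$.

An **$M$-sample loss** is a randomized procedure that evaluates $K$ at no more than $M$ points and returns a function $\ell:V\to\mathbb R$. Each point may depend on the earlier answers. The procedure knows $f$, $V$ and the class of kernels, and $\ell(v)$ may depend on $v$ in any way. We require that
$$\mathcal L_K(v)=\mathbb E\,\ell(v)$$
converge absolutely for every admissible $K$ and every $v$.

The loss is **convex** if $\ell$ is almost surely convex for each admissible $K$. Convexity refers to the function $v$, not to any parameters that represent it. The **bias** is the supremum of $\|v-u_K\|$ over admissible $K$ and minimizers $v$ of $\mathcal L_K$. It is infinite if some $\mathcal L_K$ has no minimizer.

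For example, the standard loss
$$\ell(v)=\Big(v(x)-1-\frac1M\sum_{j=1}^MK(x,y_j)v(y_j)\Big)^2,$$
with independent uniform points, is convex. If $|K|\equiv\alpha$ and $K$ annihilates $V$, its expectation is $\|v-1\|^2+\alpha^2\|v\|^2/M$. The minimizer then misses $u_K=1$ by $\alpha^2/(M+\alpha^2)$. Double sampling multiplies two conditionally independent estimates of the residual. It has bias zero with $M=2$, but it is not convex.

## 4 Optimal Convex Losses

### 4.1 Method

**A Chebyshev loss.** Assume (W), and set
$$\mathcal A=I-K,\qquad \kappa=\frac ba,\qquad q=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad n=\lceil M/2\rceil .$$
Let $R_n$ be the Chebyshev polynomial of degree $n$ for $[a^2,b^2]$, scaled so that $R_n(0)=1$. Then $|R_n|\le2q^{2n}$ on this interval. Put $P(t)=(1-R_n(t))/t$ and $\tilde u=P(\mathcal A^*\mathcal A)\mathcal A^*f$.

The function $\tilde u$ is a linear combination of words in $K$ and $K^*$, of length at most $2n-1\le M$, applied to $f$. Draw a uniform point $x$, a random word, and a path of independent uniform points starting from $x$. The suitably weighted product of kernel values along the path is a bounded variable $Y$ with $\mathbb E[Y\mid x]=\tilde u(x)$. Take
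$$\ell(v)=(v(x)-Y)^2 .$$
Its expectation is minimized by the projection of $\tilde u$ onto $V$. Since $u_K\in V$, the bias is at most
$$\|u_K-\tilde u\|=\|R_n(\mathcal A^*\mathcal A)u_K\|\le 2q^M/a. \tag{2}$$
This bound does not depend on $d$, $V$ or $\alpha$.

**A loss with bounded noise.** The variance of $Y$ can grow exponentially with $M$, so we also study a more restrictive class. Under (C), call a convex loss **$\sigma$-stable** if, for every admissible $K$,
$$\mathcal L_K(v)-\tfrac12\|v\|^2\ \text{ is convex},\qquad\mathbb E\,\operatorname{Lip}(\ell)^2\le\sigma^2 .$$
The Lipschitz constant is taken on the ball $\|v\|\le2/(1-\rho)$, which contains all solutions.

Let $\phi$ be the vector of an orthonormal basis of $V$, and let $N=\lceil2m\alpha^2/(1-\rho^2)\rceil$. Draw $n=\lfloor M/N\rfloor$ independent copies of
$$\hat Z=\frac1N\sum_{i=1}^NK(x_i,y_i)\,\phi(x_i)\phi(y_i)^T,$$
viewed as operators on $V$. Their mean $Z$ is the compression of $K$ to $V$, and
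$$\mathbb E\|\hat Zv\|^2\le\Big(\rho^2+\frac{m\alpha^2}N\Big)\|v\|^2\le\rho_1^2\|v\|^2,\qquad\rho_1^2=\frac{1+\rho^2}2 .$$
Define $\hat u_0=1$, $\hat u_j=1+\hat Z_j\hat u_{j-1}$, and $\ell(v)=\frac12\|v-\hat u_n\|^2$. By induction, $(\mathbb E\|\hat u_n\|^2)^{1/2}\le1/(1-\rho_1)$. The loss is therefore $\sigma_0$-stable, with $\sigma_0=2/(1-\rho)+1/(1-\rho_1)$. Since $u_K=1+Zu_K$, its bias is at most
$$\|Z^{n+1}u_K\|\le\frac{\rho^{M/N}}{1-\rho}. \tag{3}$$

### 4.2 Lower Bounds and Optimal Rates

Our main results show that both constructions are optimal in their classes.

**Theorem 1.** *Under (W), let $\beta_M(\alpha)$ be the infimum of the bias over all convex $M$-sample losses. Then*
$$\lim_{M\to\infty}\beta_M(\infty)^{1/M}=q=\sqrt{\frac{\kappa-1}{\kappa+1}} .$$
*For finite $\alpha$, put $A=\alpha/\alpha_V$. If $A>1$, there is $c>0$ such that $\beta_M(\alpha)\ge c^M$ for all $M\ge1$. If $A>1+b$, then*
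$$\frac{A-1}{A-1+b}\;q\ \le\ \liminf_{M\to\infty}\beta_M(\alpha)^{1/M}\ \le\ \limsup_{M\to\infty}\beta_M(\alpha)^{1/M}\ \le\ q .$$

*Proof.* The upper bound is (2). The lower bounds are proved in Appendix A.3. □

**Theorem 2.** *Under (C), let $\beta^\sigma_M(\alpha)$ be the infimum of the bias over all $\sigma$-stable $M$-sample losses. There are $c,C>0$, depending only on $V$ and $\rho$, such that*
$$c\,\sigma^{-C}e^{-CM/\alpha^2}\ \le\ \beta_M^\sigma(\alpha)\ \le\ C\,e^{-cM/\alpha^2}$$
*for all $M\ge1$, $\sigma\ge\sigma_0$ and $4\alpha_V\le\alpha<\infty$.*

*Proof.* The upper bound is (3). The lower bound is proved in Appendix A.4. □

#### 4.2.1 Comments and Implications

The theorems give the number of kernel values needed to reach a small bias $\beta$.

| Loss | Kernel values |
|---|---|
| Standard loss, on the example of Section 3 | $\alpha^2(1/\beta-1)$ |
| Best $\sigma$-stable loss under (C), $\sigma$ fixed | $\Theta(\alpha^2\log(1/\beta))$ |
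| Best convex loss under (W), $\alpha=\infty$ | $(1+o(1))\log(1/\beta)/\operatorname{artanh}(1/\kappa)$ |

The rate $q$ is that of Chebyshev iteration on the normal equations, per application of $K$ or $K^*$. As far as bias is concerned, one kernel value is therefore worth as much as one exact application of the operator in that iteration.

Now fix $\alpha>1$, and let $V$ consist of the polynomials in $x_1$ of a degree $k$ for which $\alpha_V<\alpha$. By Theorem 1, no convex loss with a fixed sample budget always has the true solution as its unique minimizer over the LoRPS model of degree $k$. This holds at every rank, and for $\kappa$ arbitrarily close to $1$.

A nonconvex quadratic function is unbounded below. Hence *every quadratic $M$-sample loss with zero bias is unbounded below with positive probability, for some admissible kernel*. No redesign of double sampling within quadratic losses can avoid this defect.

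The obstruction comes from an equation outside the admissible class. Kernel values drawn from well-conditioned equations could also have come, with different frequencies, from a singular equation that has a whole line of solutions. Polynomial extrapolation forces a nearly unbiased loss to be nearly flat along that line. The curvatures of convex functions cannot cancel, so the loss is then nearly flat for the well-conditioned equations too.

### 4.3 Equations with an Unbiased Convex Loss

Small kernels and Volterra kernels escape this obstruction.

**Proposition 3.** *Let $B\ge0$ be a known bounded kernel, and suppose that $B^n1\le\frac1{16}$ and $(B^*)^n1\le\frac1{16}$ everywhere. For kernels with $|K|\le B$, there is a convex $(4n-2)$-sample loss with zero bias.*

*Proof.* See Appendix B. □

For $B\equiv\alpha<1$, the condition is $\alpha^n\le1/16$, so the threshold $\alpha=1$ above is sharp. For the Volterra domain $\mathcal D(x)=\prod_j[0,x_j]$ and any amplitude $\alpha$, it suffices that $\alpha^n/(n!)^d\le1/16$. In dimension $20$, six kernel values suffice for all $\alpha\le256$.

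## 5 Limitations

Our results are theoretical and concern the worst case. The hard kernels oscillate on a scale that depends on $M$, although their solutions are polynomials. A uniform smoothness bound or a known low-rank form could permit a smaller bias. The constants in the lower bounds and in (3) depend on $V$, and we do not determine the exact rate for fixed finite $\alpha$. Finally, the sample budget is deterministic, which excludes debiasing with an unbounded random budget (Rhee & Glynn, 2015).

## 6 Conclusion

Sampling bias is unavoidable for convex losses once the kernel amplitude exceeds $1$, which gives a rigorous reason to use exact integration when it is available. The familiar $1/M$ decay, however, is far from optimal. The best convex losses have exponentially small bias, at a rate set by the condition number or, when noise is bounded, by $M/\alpha^2$.

## References

Anonymous. LoRPS: Solving high dimensional integral equations with low-rank polynomials sum. Under review.

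L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

J. Finocchiaro and R. Frongillo. Convex elicitation of continuous properties. *NeurIPS*, 2018.

G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43, 2015.

L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

C. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

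E. Saleh, S. Ghaffari, T. Bretl, L. Olson, and M. West. Learning from integral losses in physics informed neural networks. *ICML*, 2024.

N. Tepakbong, H. Hu, C. Liu, and X. Zhou. Taming the loss landscape of PINNs with noisy Feynman–Kac supervision: Operator preconditioning and non-asymptotic error bounds. arXiv:2606.00643, 2026.

## A Proofs of the Lower Bounds

We use four classical facts.

- **Lyapunov's theorem.** Given finitely many integrable functions and an integer $n$, one can partition $\Omega$ into $n$ measurable sets, each carrying the fraction $1/n$ of every integral.
- **Weyl's theorem.** Fix an irrational $\xi$ and $M\ge1$. The discrepancy modulo $1$ of $(\xi i^M+\sum_{k<M}\theta_ki^k)_{0\le i<n}$ tends to zero as $n\to\infty$, uniformly in $\theta$. The uniformity follows from Weyl differencing and the Erdős–Turán inequality (see Kuipers & Niederreiter, 1974).
- **Chebyshev's inequality.** A real polynomial of degree at most $M$ that is bounded by $1$ on $[-1,1]$ is bounded by $(x+\sqrt{x^2-1})^M$ at $x>1$.
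- **The two-constants theorem.** For $0<\varepsilon<1$ there is $\theta>0$ with the following property. If a polynomial $g$ satisfies $|g|\le1$ on the complex disc $|z|\le3$ and $|g|\le\eta\le1$ on $[-\varepsilon,\varepsilon]$, then $|g(1)|\le\eta^\theta$.

### A.1 Reduction to Independent Observations

Let $(K_j)_{j\in J}$ be finitely many kernels in $V\otimes V$ with $|K_j|\le\alpha$. We call them *atoms*. For a probability vector $p$ on $J$, let $K_p=\sum_jp_jK_j$. When $I-K_p$ is invertible, let $u(p)\in V$ be the solution of (1). For $w\in J^M$, write $p^w=p_{w_1}\cdots p_{w_M}$.

**Lemma 4.** *Let $\mathcal C$ be a nonempty compact set of strictly positive probability vectors. Suppose that each $K_p$, $p\in\mathcal C$, lies in the operator-norm interior of the chosen condition (W) or (C). Given a convex $M$-sample loss with bias less than $\beta$, there are pointwise integrable random convex functions $\ell_w$, $w\in J^M$, with the following property. For each $p\in\mathcal C$ there is a random admissible kernel $K$, taking finitely many values, such that:*

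1. *all minimizers of $\mathcal L_K$ lie within $\beta$ of $u(p)$;*
2. *the output of the loss on $K$ has the law of $\ell_W$, where $W\sim p^{\otimes M}$ is independent of $(\ell_w)_w$.*

*Proof.* Let $n$ be a large prime and $\Gamma=\mathbb Z_n\times\mathbb Z_n^4$. By Lyapunov's theorem, there is a partition $(\Omega_g)_{g\in\Gamma}$ with $\int_{\Omega_g}\phi\phi^T=I/|\Gamma|$. Define
$$\tau\big((i,h),(i',h')\big)=i+i'+h\cdot h'\in\mathbb Z_n .$$
For a colouring $\mathsf c:\mathbb Z_n\to J$ with empirical distribution $\hat p$, set
$$K^{\mathsf c}(x,y)=K_{\mathsf c(\tau(g,g'))}(x,y)\qquad(x\in\Omega_g,\ y\in\Omega_{g'}).$$
Then $|K^{\mathsf c}|\le\alpha$. Since $\tau(g,\cdot)$ takes every value equally often, $K^{\mathsf c}v=K_{\hat p}v$ for all $v\in V$.

Next we compare the two operators on all of $L^2$. Write $K_j(x,y)=\phi(x)^TZ_j\phi(y)$, and expand $Z_{\mathsf c(i)}=\sum_{t\in\mathbb Z_n}\tilde Z_te^{2\pi\mathrm i ti/n}$. In the orthonormal system $|\Gamma|^{1/2}\mathbf 1_{\Omega_g}\phi$, the operator $K^{\mathsf c}-K_{\hat p}$ has matrix $\sum_{t\ne0}E_t\otimes\tilde Z_t$, where
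$$E_t(g,g')=|\Gamma|^{-1}e^{2\pi\mathrm it\tau(g,g')/n}.$$
It vanishes on the orthogonal complement of this system. Orthogonality of characters gives $\|E_t\|=n^{-2}$ for $t\ne0$, so
$$\|K^{\mathsf c}-K_{\hat p}\|\le\max_j\|Z_j\|/n. \tag{4}$$

Given $p$, split $[0,1)$ into intervals of lengths $p_j$ and draw $\theta$ uniformly from $[0,1)^M$. Let $\mathsf c(i)$, for $0\le i<n$, be the label of the interval containing $\xi i^M+\sum_{k<M}\theta_ki^k \bmod 1$. By Weyl's theorem, $\hat p-p\to0$ uniformly in $\theta$ and $p$. By (4) and compactness, one sufficiently large $n$ makes every resulting $K^{\mathsf c}$ admissible, with solution $u(\hat p)$ as close to $u(p)$ as we wish. This proves the first claim.

The colours of any $M$ distinct indices are independent with law $p$. Indeed, the corresponding Vandermonde matrix is a nonsingular integer matrix, so it preserves Haar measure on the torus.

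Each kernel evaluation depends on the colour of one index. Define $\ell_w$ by running the procedure and assigning the colours $w_1,w_2,\dots$ to indices in the order in which they are first needed. This definition does not involve $p$. For a fixed random seed, the event that the procedure sees $w_1,\dots,w_k$ prescribes the colours of $k\le M$ fixed distinct indices. It therefore has probability $p_{w_1}\cdots p_{w_k}$, which proves the second claim. Since every $p^w$ is positive, each $\ell_w$ inherits convexity and integrability. □

### A.2 A Quantitative Obstruction for Convex Functions

Let $B_t\subset\mathbb R^m$ be the closed ball of radius $t$ about $0$. Let $\mathcal P$ be a relatively open subset of the probability simplex on $J$, with entries bounded away from zero. Let $U:\mathcal P\to\mathbb R^m$ be continuous, with $U(\mathcal P)\supset B_R$ for some $R>0$. Fix a strictly positive probability vector $p^*$, and put
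$$\lambda_-(p)=\min_jp_j/p_j^*,\qquad\lambda_+(p)=\max_jp_j/p^*_j .$$

**Lemma 5.** *Suppose that $\gamma\ge1$ has the following property. Whenever $v,v'\in B_R$ differ in one coordinate, there is a strictly positive probability vector $\bar p$ such that*
$$\frac{|G(\bar p)|}{\lambda_-(\bar p)^M}\le\gamma^M\sup_{p\in\mathcal P:\ U(p)=y}\frac{|G(p)|}{\lambda_+(p)^M} \tag{5}$$
*for both $y\in\{v,v'\}$, all $M$, and all homogeneous polynomials $G$ of degree $M$.*

*Let $g_w:\mathbb R^m\to\mathbb R$, $w\in J^M$, be convex, and let $\beta>0$. Suppose that for each $p\in\mathcal P$ the function $L_p=\sum_wp^wg_w$ is a finite convex combination of convex functions, each having a nonempty set of minimizers contained in $U(p)+B_\beta$. Then*
$$\beta\ge\frac{c}{M\gamma^M},$$
*where $c>0$ is independent of $M$ and of the $g_w$.*

The minimizers of $L_p$ itself need not be near $U(p)$, since averaging can move a minimizer a long way when $m\ge2$. The proof therefore begins with inequalities that survive averaging.

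*Proof.* Convolve every $g_w$ with a smooth probability density supported in $B_\beta$, and then double $\beta$. We may thus assume that the $g_w$ are smooth. Each $L_p$ is still an average, now over translates as well, of convex functions with minimizers in $U(p)+B_\beta$.

Put $r_0=R/8$. We may assume that $\beta\le r_0/(8\sqrt m\,M)$, since otherwise we are done. Below, $C$ denotes constants independent of $M$, $\beta$ and the $g_w$.

**Step 1: inequalities preserved by averaging.** Define
$$D_hg(v)=\sum_{i=1}^m\big(g(v+he_i)+g(v-he_i)-2g(v)\big).$$
If $g$ is convex and $\zeta$ is a subgradient at $v$, then
$$0\le g(v+y)-g(v)-\zeta\cdot y\le D_hg(v)\qquad\text{for }|y|\le h/\sqrt m. \tag{6}$$
Indeed, $y$ lies in the convex hull of the points $\pm he_i$. The middle expression is convex and nonnegative, and its values at those points sum to $D_hg(v)$.

We claim that for $p\in\mathcal P$ and all $v$,
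$$t\,|\nabla L_p(v)|\le D_{2\sqrt m\,t}L_p(v)\qquad\text{if }t\ge\beta+|v-U(p)|, \tag{7}$$
$$L_p\Big(\frac{v+U(p)}2\Big)\le L_p(v)+D_{\sqrt m\,\beta}L_p(v). \tag{8}$$
It suffices to prove these for one of the averaged functions $g$. For (7), we may assume that $g$ is differentiable at $v$, as this holds for almost every translate, and that $\zeta=\nabla g(v)\neq0$. Let $v+y$ minimize $g$, so that $|y|\le t$. By (6),
$$0\le g(v+y-t\zeta/|\zeta|)-g(v+y)\le D_{2\sqrt m\,t}g(v)-t|\zeta| .$$
For (8), let $U(p)+y$ minimize $g$, so that $|y|\le\beta$. Then
$$g\Big(\frac{v+U(p)}2\Big)\le\frac{g(U(p)+y)+g(v-y)}2\le\frac{g(v+y)+g(v-y)}2,$$
and (6) applies.

Let $\Phi$ be $L_{p^*}$ minus its tangent at $0$, so that $\Phi\ge0$ and $\Phi(0)=0$. Since every $g_w$ is convex,
$$\lambda_-(p)^M\,\nabla^2\Phi\preceq\nabla^2L_p\preceq\lambda_+(p)^M\,\nabla^2\Phi \tag{9}$$
for every probability vector $p$. Set
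$$N(t)=\int_{B_t}\Delta\Phi,\qquad S(t)=\max_{B_t}\Phi .$$

We have $N(r_0)>0$. Otherwise, choose $p\in\mathcal P$ with $U(p)=0$. By (9), $L_p$ is affine on $B_{r_0}$, and hence so is almost every function in its average. Such a function has a minimizer in the interior of $B_{r_0}$, so it is minimized on the whole ball. This contradicts $\beta<r_0$.

**Step 2: small bias forces the curvature to grow quickly.** Put $h=2\sqrt m\,\beta$ and $\delta=r_0/(3M)$, so that $h\le\delta$. Let $v$ and $v'=v+\delta e_i$ lie in $B_R$, and take $\bar p$ as in (5). For $y\in\{v,v'\}$, apply (5) to $G(p)=\partial_iL_p(y)$. Together with (7) and (9), this gives
$$|\partial_iL_{\bar p}(y)|\le\lambda_-(\bar p)^M\gamma^MD_h\Phi(y)/\beta .$$
The left inequality in (9) now yields
$$\partial_i\Phi(v+\delta e_i)-\partial_i\Phi(v)\le\frac{\gamma^M}\beta\big(D_h\Phi(v)+D_h\Phi(v+\delta e_i)\big).$$
Integrate over $v\in B_{t+\delta}$, where $t\le2r_0$. The left side is at least $\delta\int_{B_t}\partial_i^2\Phi$. On the right, use $\int_{B_{t+2\delta}}D_h\Phi\le h^2N(t+2\delta+h)$. Summing over $i$ gives
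$$N(t)\le\frac{8m^2\beta\gamma^M}{\delta}\,N(t+3\delta).$$
After $M$ iterations,
$$N(r_0)\le\Big(\frac{24m^2M\beta\gamma^M}{r_0}\Big)^MN(2r_0). \tag{10}$$

**Step 3: the degree limits this growth.** Let $t_0=r_0/(4\sqrt m)$, so that $\beta\le t_0/2$. On the nonempty open set $\{p\in\mathcal P:|U(p)|<t_0/2\}$, inequalities (7) and (9) give
$$|\nabla L_p(0)|\le C^MS(r_0/2). \tag{11}$$
This set does not depend on $M$, and $\nabla L_p(0)$ is a polynomial of degree at most $M$ in $p$. Apply Chebyshev's inequality on lines through the centre of a ball contained in the set. It extends (11), with a larger $C$, to the whole simplex.

Given $y\in B_{4r_0}$, choose $p\in\mathcal P$ with $U(p)=2y$. By (9), and by (8) with $v=0$,
$$\lambda_-(p)^M\Phi(y)\le L_p(y)-L_p(0)-\nabla L_p(0)\cdot y\le D_{\sqrt m\,\beta}L_p(0)+4r_0|\nabla L_p(0)| .$$
Since $\lambda_-$ is bounded away from zero on $\mathcal P$, (9) and (11) imply
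$$S(4r_0)\le C^MS(r_0/2). \tag{12}$$

Let $\mu(t)$ be the mean of $\Phi$ on the sphere $\partial B_t$. It is convex and nonnegative, $\mu(0)=0$, and $\mu'(t)=N(t)/|\partial B_t|$ by the divergence theorem. Convexity gives
$$N(2r_0)\le C\mu(4r_0)\le CS(4r_0),\qquad\mu(r_0)\le CN(r_0).$$
As $\Phi$ is nonnegative and subharmonic, comparison with its Poisson integral gives $S(r_0/2)\le C\mu(r_0)$. Combining these estimates with (12), we obtain
$$N(2r_0)\le C^MN(r_0).$$
Insert this in (10), divide by $N(r_0)>0$, and take $M$-th roots. □

### A.3 Proof of Theorem 1

Let $1<A<\infty$, fix $A'\in(1,A)$, and let $r\in V$ attain $\alpha_V$. Complete $r\otimes r$ to a basis of $V\otimes V$ by kernels $F_1,\dots,F_\nu$ with $|F_i|\le\alpha$. The atoms are $\pm A\,r\otimes r$ and $\pm F_i$. For $T=z\,r\otimes r+\sum_it_iF_i$, let $p(T)$ assign to these atoms the respective weights
$$\frac{A'\pm z}{2A},\qquad\frac{1-A'/A}{2\nu}\pm\frac{t_i}2 .$$
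The map $T\mapsto p(T)$ is affine, the weights sum to $1$, and $K_{p(T)}=T$. Put $p^*=p(r\otimes r)$. This vector is strictly positive, although $I-K_{p^*}$ is singular.

Let $E\subset(-A',A')$ be a compact set on which $a<|1-z|<b$. Suppose that $\gamma_0\ge1$ satisfies
$$|P(1)|\le\gamma_0^M\max_E|P|\qquad\text{for all }M\text{ and all real }P\text{ with }\deg P\le M. \tag{13}$$
For $z\in E$, the singular values of $I-z\,r\otimes r$ are $1$ and $|1-z|$, and
$$\lambda_+\big(p(z\,r\otimes r)\big)\le\lambda_0:=1+\frac{\max_E|1-z|}{A'-1}. \tag{14}$$
Choose a relatively open neighbourhood $\mathcal P$ of $\{p(z\,r\otimes r):z\in E\}$ whose closure satisfies the hypotheses of Lemma 4.

Let $\varepsilon>0$ be small. Choose a basis $\psi_1,\dots,\psi_m$ of $V$ with $\|\psi_i-r\|\le\varepsilon$ for every $i$. Identify $v\in\mathbb R^m$ with $u=1+\sum_iv_i\psi_i$, and let $U(p)$ be the coordinate vector of $u(p)$. Take $R$ so small that $\|u-1\|\le\varepsilon$ on $B_R$.

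For such a $u$ and an index $i$, define an operator $T_{u,i}(z)$ on $V$ by
$$T_{u,i}(z)\,u=u-1,\qquad T_{u,i}(z)\,\psi_i=z\psi_i,\qquad T_{u,i}(z)=0\ \text{ on }\{u,\psi_i\}^\perp .$$
It is affine in $z$, and it equals $z\,r\otimes r+O(\varepsilon)$ uniformly for $z\in E\cup\{1\}$. Hence, for small $\varepsilon$ and $z\in E$, the vector $p(T_{u,i}(z))$ lies in $\mathcal P$ and has solution $u$. In particular, $U(\mathcal P)\supset B_R$.

Suppose that $u'-u$ is a multiple of $\psi_i$. Then $T_{u,i}(1)u'=u'-1$, and the pairs $\{u,\psi_i\}$ and $\{u',\psi_i\}$ have the same span. Therefore
$$T_{u,i}(1)=T_{u',i}(1).$$
Let $\bar p$ be the probability vector of this common operator. It satisfies $\lambda_-(\bar p)\ge1-O(\varepsilon)$. Apply (13) to $z\mapsto G(p(T_{u,i}(z)))$ and to its analogue for $u'$. By (14), condition (5) holds with
$$\gamma=(1+O(\varepsilon))\,\gamma_0\lambda_0 .$$

For any $\beta>\beta_M(\alpha)$, apply Lemma 4 and then Lemma 5 with $g_w=\mathbb E\ell_w$. The change of coordinates costs a factor independent of $M$. We obtain
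$$\beta_M(\alpha)\ge\frac{c_\varepsilon}{M\big((1+O(\varepsilon))\gamma_0\lambda_0\big)^M}\qquad\text{for all }M\ge1. \tag{15}$$

It remains to choose $E$. For any $A>1$, take a short interval about $0$. Chebyshev's inequality gives a finite $\gamma_0$, and (15) gives $\beta_M(\alpha)\ge c^M$.

If $A>1+b$, take $A'>1+b$ and $E=\{z:a'\le|1-z|\le b'\}$, where $a<a'<b'<b$. Write
$$\tfrac12\big(P(1+t)+P(1-t)\big)=Q(t^2),\qquad\deg Q\le M/2 .$$
Chebyshev's inequality for $Q$ on $[a'^2,b'^2]$ gives (13) with $\gamma_0^2=(b'+a')/(b'-a')$. In (15), take $M$-th roots and let $M\to\infty$. Then let $\varepsilon\to0$, $a'\to a$, $b'\to b$ and $A'\to A$. This proves the stated bound for finite $\alpha$.

Finally, $\beta_M(\infty)\ge\beta_M(\alpha)$ for every $\alpha$. Letting $\alpha\to\infty$ gives $\liminf_M\beta_M(\infty)^{1/M}\ge q$. □

### A.4 Proof of Theorem 2

Let $A=\alpha/\alpha_V\ge4$, and let $r$ attain $\alpha_V$. Use the four atoms $\pm A\,r\otimes r$ and $\pm A\,r\otimes1$, with weights
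$$p(z,y)=\Big(\frac14\pm\frac z{2A},\ \ \frac14\pm\frac y{2A}\Big).$$
Then $K_p=z\,r\otimes r+y\,r\otimes1$ and $u(p)=1+\frac y{1-z}\,r$.

Put $\varepsilon=\rho/3$. Given a $\sigma$-stable loss with bias less than $\beta$, apply Lemma 4 on the square $|z|,|y|\le\varepsilon$. Set $\eta=\sqrt{2\sigma\beta}$. We may assume that $\eta\le\varepsilon/8$, since otherwise the bound is immediate. In particular, $\beta\le1$.

**Step 1: restriction to a line.** Each $\mathcal L_K$ supplied by Lemma 4 is $\sigma$-Lipschitz on the ball of radius $2/(1-\rho)$. This ball contains both $u(p)$ and the minimizer of $\mathcal L_K$, so
$$\mathcal L_K(u(p))\le\mathcal L_K(v)+\sigma\beta\qquad\text{for all }v\in V .$$
This inequality and strong convexity both survive averaging. Hence the minimizer of $t\mapsto\mathbb E_p\ell_W(1+tr)$ lies within $\eta$ of $y/(1-z)$.

**Step 2: extrapolation.** For $\tau\in\{0,\varepsilon/4\}$, let $X_\tau$ be the right derivative of $t\mapsto\ell_W(1+tr)$ at $\tau$. Write $\mathbb E_0$ and $\mathbb E_*$ for expectation under $p(0,0)$ and $p(1,0)$. Stability gives $\mathbb E_0X_\tau^2\le\sigma^2$.

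The function $G_\tau(z,y)=\mathbb E_{p(z,y)}X_\tau$ is a polynomial. For complex $|z|,|y|\le3$, the Cauchy–Schwarz inequality gives
$$|G_\tau(z,y)|\le\sigma\Big(4\sum_j|p_j(z,y)|^2\Big)^{M/2}=\sigma\Big(1+\frac{2(|z|^2+|y|^2)}{A^2}\Big)^{M/2}\le Q:=\sigma e^{18M/A^2}.$$

Fix a real $z$ with $|z|\le\varepsilon$. The two points $y=(\tau\pm2\eta)(1-z)$ lie in $[-\varepsilon,\varepsilon]$, and by Step 1 the function $G_\tau(z,\cdot)$ has opposite signs at them. It therefore vanishes within $3\eta$ of $\tau(1-z)$. Cauchy's estimate gives $|\partial_yG_\tau|\le Q$ for $|y|\le1$, so
$$|G_\tau(z,\tau(1-z))|\le3\eta Q\qquad(-\varepsilon\le z\le\varepsilon).$$
The same polynomial in $z$ is bounded by $Q$ on $|z|\le3$. By the two-constants theorem,
$$|G_\tau(1,0)|\le(3\eta)^\theta Q\qquad\text{for both values of }\tau, \tag{16}$$
where $\theta>0$ depends only on $\rho$.

**Step 3: convexity.** Let $H=X_{\varepsilon/4}-X_0$. Convexity of each sampled loss gives $H\ge0$. Stability gives $\mathbb E_0H\ge\varepsilon/4$ and $\mathbb E_0H^2\le4\sigma^2$, while (16) gives $\mathbb E_*H\le2(3\eta)^\theta Q$.

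The likelihood ratio $\Lambda=p(1,0)^W/p(0,0)^W$ satisfies
$$\mathbb E_0\Lambda^{-1}=\Big(\frac12+\frac1{2(1-4/A^2)}\Big)^M\le e^{3M/A^2}.$$
Apply Hölder's inequality to $H=(H\Lambda)^{1/3}(H^2)^{1/3}(\Lambda^{-1})^{1/3}$. This gives
$$(\varepsilon/4)^3\le\mathbb E_*H\cdot\mathbb E_0H^2\cdot\mathbb E_0\Lambda^{-1}\le8\sigma^3(3\eta)^\theta e^{21M/A^2}.$$
Solving for $\beta=\eta^2/(2\sigma)$ yields $\beta\ge c\,\sigma^{-C}e^{-CM/\alpha^2}$. □

## B Construction of the Unbiased Convex Loss

*Proof of Proposition 3.* Put $f_n=\sum_{j<n}K^jf$, so that $(I-K^n)u_K=f_n$. Draw $x$ uniformly. A uniform path of $n-1$ steps from $x$ gives a bounded variable $F$ with $\mathbb E[F\mid x]=f_n(x)$.

Draw $\chi\in\{0,1\}$ with $\mathbb P(\chi=1\mid x)=B^n1(x)$. If $\chi=0$, set $\xi=0$ and $y=x$. Otherwise, draw a path $x=x_0,x_1,\dots,x_n=y$ with density proportional to $\prod_jB(x_{j-1},x_j)$, and set
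$$\xi=\prod_{j=1}^n\frac{K(x_{j-1},x_j)}{B(x_{j-1},x_j)} .$$
Then $|\xi|\le\chi$ and $\mathbb E[\xi v(y)\mid x]=K^nv(x)$. Also $\mathbb E[\chi v(y)^2]=\int\omega v^2$, where $\omega=(B^*)^n1\le1/16$.

Let primes denote a copy that is independent given $x$, and define
$$\ell(v)=\big(v(x)-\xi v(y)-F\big)\big(v(x)-\xi'v(y')-F'\big)+2\chi v(y)^2+2\chi'v(y')^2-4\omega(x)v(x)^2 .$$
This uses at most $4n-2$ kernel values. The last three terms have total mean zero, so
$$\mathcal L_K(v)=\|(I-K^n)(v-u_K)\|^2 .$$
Schur's test gives $\|K^n\|\le1/16$, and hence $u_K$ is the unique minimizer.

Finally, put $X=|v(x)|$, $Y=\chi|v(y)|$ and $Y'=\chi'|v(y')|$. The quadratic part of $\ell$ is at least
$$\tfrac34X^2-XY-XY'-YY'+2Y^2+2Y'^2\ \ge\ \tfrac14X^2+\tfrac12\big(Y^2+Y'^2\big)\ \ge\ 0 .$$
Thus $\ell$ is convex for every draw. □
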